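# Universal Size Bounds for the MCMC-Based Wald Test with Unidentified Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Wald statistic computed from the posterior mean and the posterior covariance when the null hypothesis leaves part of the model unidentified, as in tests for jumps, breaks, latent factors or mixture components. The usual $\chi^2$ theory does not apply to such tests. For a class containing Gaussian, mixture and Poisson latent variable models, and for proper or improper priors that are unimodal about the null value, a finite sample theory is established. First, the null distribution of the statistic is tight uniformly in the sample size, the latent structure and the spread of the prior. For a scalar parameter, the absolute posterior mean divided by the posterior standard deviation has null expectation at most $9/4$. Second, the worst-case size at threshold $c$ is $c^{-3/2}$ up to logarithmic factors, and a normal jump model with a normal prior attains this exponent. Third, the upper bounds hold in the large sample limit when further, identified, nuisance parameters are estimated. Finally, with a threshold that does not depend on $N$, the test detects one signal among $N$ candidates at the optimal order $\sqrt{\log N}$.

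## 1 Introduction

Many hypotheses about latent variable models state that the latent component is absent. Examples are the absence of jumps in returns, of time variation in a coefficient, and of a second component in a mixture. Under such a hypothesis, the latent variables and the parameters governing them drop out of the likelihood. This is the problem of Davies (1977), in which nuisance parameters are present only under the alternative.

Li, Liu, Yu and Zeng (2018, LLYZ hereafter) proposed a test for latent variable models that needs nothing beyond the MCMC output. Up to an additive constant, their statistic is the Wald form built from the posterior mean and covariance. It allows improper priors and is free of the Jeffreys–Lindley paradox. LLYZ derived a $\chi^2$ limit, and Liu, Li, Yu and Zeng (2022) added a version that is robust to misspecification. However, this theory requires the posterior of the whole parameter to concentrate at one point. It therefore excludes the hypothesis that the latent component is absent, although the statistic is just as easy to compute there.

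Several other approaches exist for this hypothesis. Davies (1977) maximized a test statistic over the unidentified parameter. The threshold must then grow with the set being searched, which is called the look-elsewhere effect (Gross and Vitells, 2010). Without restrictions on that set, the maximum can diverge under the null (Hartigan, 1985; Andrews, 1993). Andrews and Ploberger (1994, AP hereafter) derived optimal tests that average over the unidentified parameter, and Hansen (1996) showed how to simulate the model-dependent null limits. Bayer and Seljak (2020) used Laplace approximations to relate the look-elsewhere correction to a ratio of prior and posterior volumes.

Two familiar statistics have null tails that are bounded in every model, by Markov's inequality. One is the Bayes factor against a simple null, which requires a proper prior and is subject to the Jeffreys–Lindley paradox. The other is the split likelihood ratio of Wasserman, Ramdas and Balakrishnan (2020), which requires sample splitting. The LLYZ statistic discards the normalizing constant of the prior, and that constant is what makes Markov's inequality work for the Bayes factor. One might therefore expect the statistic to escape the Jeffreys–Lindley paradox at the price of an unbounded look-elsewhere effect.

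In this paper, we ask whether this price is paid, and show that it is not. First, for a large class of models and priors, we bound the null expectation of the square root of the statistic by an explicit constant, at every sample size. Second, we show that the largest possible size at threshold $c$ is $c^{-3/2+o(1)}$. Hence, at each level, one finite threshold is valid for the whole class, although it is not the $\chi^2$ threshold. Third, we extend the upper bounds to the large sample setting of AP. Fourth, we show that the protection is compatible with the optimal order of detection. To our knowledge, no bound on the null distribution of this statistic that is uniform over the unidentified component has appeared before.

Section 2 describes the models. Section 3 gives the finite sample theory, and Section 4 its large sample extension. Section 5 works out two illustrations, and Section 6 concludes. All proofs are in the Appendix.

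## 2 Latent variable models whose signal can be diluted

Let $\mathbf y$ be the data and $\theta\in\mathbb R^p$ the parameter of interest. Let $\gamma$, which ranges over an arbitrary measurable space, collect the latent variables and the parameters present only under the alternative. The parameter space is assumed to contain $(\rho\theta,\gamma)$, $0\le\rho\le1$, whenever it contains $(\theta,\gamma)$.

The law of $\mathbf y$ is $P_{\theta,\gamma}$, and $P_{0,\gamma}=P_0$ for every $\gamma$. We assume that the likelihood ratios $L_{\theta,\gamma}=dP_{\theta,\gamma}/dP_0$ exist and are jointly measurable. Expectation under $P_0$ is written $E_0$.

In place of identification and smoothness, we require that the signal can be weakened by adding null noise to the data, without knowing $(\theta,\gamma)$.

**Assumption 1.** For each $\rho\in(0,1)$ there is a Markov kernel $K_\rho$, reversible with respect to $P_0$, such that $\mathbf y\sim P_{\theta,\gamma}$ and $\mathbf y^*\mid\mathbf y\sim K_\rho(\mathbf y,\cdot)$ imply $\mathbf y^*\sim P_{\rho\theta,\gamma}$.

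Reversibility means that $(\mathbf y,\mathbf y^*)$ is exchangeable under $P_0$. The kernel is used only in the proofs. In the following examples, $\mathbf e$ is an independent draw from $P_0$.

**(a) Latent mean.** Let $\mathbf y\sim N(G_\gamma\theta,\Sigma)$, with $\Sigma$ known and positive definite, and $G_\gamma$ an arbitrary $n\times p$ matrix. Take $\mathbf y^*=\rho\mathbf y+\sqrt{1-\rho^2}\,\mathbf e$. This covers breaks at unknown dates, threshold effects, jumps, and time-varying coefficients with $\theta$ as the scale of the latent path.

A term $X\psi$, with known $X$ and an independent flat prior on $\psi$, may be added to the mean. Integrating out $\psi$ gives a model of the same form for the residual contrasts, so our bounds then hold for every $\psi$.

**(b) Latent covariance.** Let $\mathbf y\sim N(0,\Sigma+\sum_j\theta_jA_{j,\gamma})$, with $\Sigma$ known and all covariance matrices positive definite. Take $\mathbf y^*=\sqrt\rho\,\mathbf y+\sqrt{1-\rho}\,\mathbf e$. This covers variance components, latent factors and additive stochastic variance.

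**(c) Mixtures.** Let the $y_i$ be independent with laws $(1-\sum_j\theta_j)F_i+\sum_j\theta_jF_{ij,\gamma}$, where $F_i$ is known and $F_{ij,\gamma}\ll F_i$. Obtain $\mathbf y^*$ by replacing each $y_i$ with $e_i$, independently with probability $1-\rho$.

**(d) Poisson signals.** Let $\mathbf y$ be a Poisson process with finite intensity measure $\mu_0+\sum_j\theta_j\mu_{j,\gamma}$, where $\mu_0$ is known and $\mu_{j,\gamma}\ll\mu_0$. Keep each point with probability $\rho$, and add an independent Poisson process of intensity $(1-\rho)\mu_0$.

## 3 Testing for the Absence of the Latent Component

### 3.1 The test statistic and the prior

We test $H_0:\theta=0$ against $H_1:\theta\ne0$. Let $\Pi$ be a possibly improper prior on $(\theta,\gamma)$, and let $\bar\theta$ and $V$ be the posterior mean and covariance of $\theta$. The statistic of LLYZ is
$$
\mathbf T(\mathbf y,0)=E\left[\theta'V^{-1}\theta\mid\mathbf y\right]=p+W,\qquad W=\bar\theta'V^{-1}\bar\theta ,
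$$
and the test rejects when $W>c$. We study the exact posterior moments and leave simulation error aside.

**Assumption 2.** (i) $\Pi\{|\theta|\le r\}<\infty$ for every $r$.

(ii) There is $\kappa>0$ such that, for all measurable $A$ and all $\rho\in(0,1)$,
$$
\Pi\{(\rho\theta,\gamma):(\theta,\gamma)\in A\}\ge\rho^\kappa\,\Pi(A).
$$

(iii) With $P_0$-probability one, the posterior is proper and $V$ is finite and nonsingular.

**Remark 3.1.** Part (ii) is the generalized unimodality of Olshen and Savage (1970), applied to $\theta$ only. It holds with $\kappa=p$ whenever the prior density of $\theta$ given $\gamma$ is nonincreasing along rays from zero. Examples are flat priors on $\mathbb R^p$ or on a cone, uniform priors on convex sets containing zero, and centered normal, Cauchy and horseshoe priors of any scale. A point mass at zero may be added. Gamma priors of shape $a$, and $\mathrm{Beta}(a,b)$ priors with $b\ge1$, have $\kappa=a$. The distribution of $\gamma$ plays no role in (ii).

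**Remark 3.2.** Some condition of this kind is needed. For a normal mean with prior $N(\mu,\tau^2)$ and $\mu\neq0$, one has $W\to\infty$ as $\tau\to0$, whatever the data are.

### 3.2 A universal bound under the null hypothesis

Define
$$
C_0=p+\frac{(2p+3)\kappa}{4}.
$$

**Theorem 3.1.** *Under Assumptions 1 and 2,*
$$
E_0\sqrt W\le C_0 .
$$
*In particular, if $p=\kappa=1$, then $E_0\big(|\bar\theta|/\sqrt V\big)\le 9/4$.*

**Remark 3.3.** The bound involves neither the sample size nor the space of $\gamma$. Thus $W=O_p(1)$ under the null along every sequence of such models and priors with fixed $p$ and $\kappa$. For example, break dates need not be trimmed, and mixture components need not be confined to a compact set.

**Remark 3.4.** Johnson and Rogers (1951) showed that the mean of a unimodal distribution lies within $\sqrt3$ standard deviations of its mode. A posterior may have many modes, none of them near zero. Theorem 3.1 shows that their inequality nevertheless survives on average under the null, with $9/4$ in place of $\sqrt3$.

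Little is lost in the constant when $p=1$. Uninformative data and the prior $\mathrm{Beta}(\kappa,1)$ give $W=\kappa(\kappa+2)$. Hence the best constant lies between $\sqrt{\kappa(\kappa+2)}$ and $1+5\kappa/4$.

### 3.3 The worst-case size

Theorem 3.1 gives $P_0(W>c)\le C_0c^{-1/2}$. To find the true rate, we also use how quickly the kernels mix. For positive $f$, write $\|f\|_r=(E_0f^r)^{1/r}$ if $r\ne0$, and $\|f\|_0=\exp E_0\log f$.

**Assumption 3.** If $q<0<s<1$ and $\rho=(1-s)/(1-q)$, then $\|K_\rho f\|_q\ge\|f\|_s$ for every measurable $f$ that is bounded above and away from zero.

**Remark 3.5.** This is reverse hypercontractivity. It holds in all of (a)–(d), with no further conditions, by results of Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). See Appendix 7.1.

**Theorem 3.2.** *Under Assumptions 1–3, for every $c\ge1$,*
$$
P_0(W>c)\le 13\,(1+C_0)^3\,\frac{(1+\log c)^{2\kappa+1}}{c^{3/2}} .
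$$

The exponent cannot be improved, even in the jump model
$$
y_i=\theta\gamma_i+\epsilon_i,\qquad \gamma_i\sim\mathrm{Bernoulli}(a),\quad\epsilon_i\sim N(0,1),\quad\theta\sim N(0,\tau^2), \tag{1}
$$
where $i=1,\dots,n$ and $\theta$, the $\gamma_i$ and the $\epsilon_i$ are independent. This model is of type (a), with $p=\kappa=1$.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every sufficiently large $c$, some choice of $(n,a,\tau)$ in (1) gives*
$$
P_0(W>c)\ge\frac{1}{C\,c^{3/2}\sqrt{\log c}} .
$$

**Corollary 3.4.** *Fix $p$ and $\kappa\ge p$, and take suprema over all models and priors satisfying Assumptions 1–3. Then*
$$
\sup P_0(W>c)=c^{-3/2+o(1)}\qquad(c\to\infty).
$$
*The smallest threshold that has level $\alpha$ throughout this class is finite for every $\alpha\in(0,1)$, and equals $\alpha^{-2/3+o(1)}$ as $\alpha\to0$. Moreover, $\sup E_0W^r$ is finite for $0<r<3/2$ and infinite for $r>3/2$.*

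**Remark 3.6.** The following picture is not used in the proofs, but it explains the exponent. For $W>c$, the posterior needs a peak away from zero, of relative width $c^{-1/2}$. The peak must also hold about $c$ times the mass lying between it and zero. The integrated likelihood ratio must therefore rise by a factor $c^{3/2}$, which has null probability of about $c^{-3/2}$ at best.

**Remark 3.7.** The thresholds implied by our constants are very conservative at conventional levels. In a given model, a better threshold can be simulated from $P_0$. The theorems show that such thresholds stay bounded however rich the latent structure becomes. They also show that $\chi^2$ tail probabilities can understate the size by an arbitrarily large factor.

## 4 The Extension to Identified Nuisance Parameters

Suppose that the model also contains a finite-dimensional parameter $\psi$ that remains identified under the null, such as an error variance. Let $\psi_0$ be its true value, and let $\gamma$ range over a compact metric space $\Gamma$. Put $h=\sqrt n\,(\theta',(\psi-\psi_0)')'$. We replace Assumptions 1–3 by high-level conditions of the kind used by AP. Probabilities refer to $(\theta,\psi)=(0,\psi_0)$.

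**Assumption 4.** (i) Uniformly in $\gamma$ and in bounded $h$, the log-likelihood ratio against $(0,\psi_0)$ is
$$
h'\Delta_n(\gamma)-\tfrac12h'\mathcal I(\gamma)h+o_p(1),
$$
where $\mathcal I$ is continuous and positive definite.

(ii) $\Delta_n$ converges weakly, in the uniform norm, to a continuous centered Gaussian process $\Delta$ with $\operatorname{Var}\Delta(\gamma)=\mathcal I(\gamma)$. The $\psi$-block of $\Delta$ does not depend on $\gamma$.

(iii) The prior is $f(\theta,\psi,\gamma)\,d\theta\,d\psi\,\pi(d\gamma)$, where $\pi$ is a probability measure and $f$ is continuous and positive near $\{(0,\psi_0)\}\times\Gamma$.

(iv) For every $r_n\to\infty$, the posterior expectation of $(1+|h|^2)1\{|h|>r_n\}$ is $o_p(1)$.

**Theorem 4.1.** *Under Assumption 4, $\mathbf T(\mathbf y,0)-p$ converges in distribution to a variable $W_\infty$ that satisfies the bounds of Theorems 3.1 and 3.2 with $\kappa=p$.*

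When $\Gamma$ is a single point, $W_\infty$ is the $\chi^2(p)$ limit of LLYZ. In general, its law depends on the prior and on the covariance function of $\Delta$, but the bounds do not.

## 5 Analytical Illustrations

### 5.1 The size of the $\chi^2$ rule in a small mixture model

Take one binary observation with $P_\theta(y=1)=(1+\theta)/2$, and a uniform prior on $[0,1]$. This model is of type (c). If $y=1$, then $\bar\theta=5/9$, $V=13/162$ and $W=50/13\approx3.846$. If $y=0$, then $W=2$.

The 5% point of $\chi^2(1)$ is $3.841$, so the nominal 5% test has size $1/2$. Yet $E_0\sqrt W\approx1.69$, in agreement with Theorem 3.1. The $\chi^2$ threshold thus cannot serve as the universal threshold even at conventional levels.

### 5.2 The power in a search among many signals

Let $\mathbf y=\theta g_\gamma+\epsilon$, with $\epsilon\sim N(0,I_n)$, where $g_1,\dots,g_N$ are unit vectors with nonnegative inner products. Give $\theta$ the flat prior on $\mathbb R$, and $\gamma$ the uniform prior on $\{1,\dots,N\}$. By Theorem 3.1, a threshold $c$ depending only on the level controls the size for all $n$, $N$ and $g_1,\dots,g_N$.

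**Theorem 5.1.** *For $c>0$, $\beta\in(0,1)$ and every $\gamma$, we have $P_{\theta_1,\gamma}(W>c)\ge1-\beta$ whenever*
$$
|\theta_1|\ge(3+2\sqrt c)\sqrt{2\log(2N/\beta)} .
$$

**Remark 5.1.** For orthogonal $g_j$, no test can improve on the order $\sqrt{\log N}$; see Ingster and Suslina (2003). In that case, put $\xi_j=g_j'\mathbf y$. As $N\to\infty$, the supremum statistic $\max_j\xi_j^2$ diverges under the null. So does the flat-prior exponential average $N^{-1}\sum_je^{\xi_j^2/2}$, whose terms have infinite mean. The plain average $N^{-1}\sum_j\xi_j^2$ is tight, but it needs $|\theta_1|$ of order at least $N^{1/4}$. The statistic $W$ is tight and attains the optimal order with no explicit adjustment for $N$.

## 6 Conclusion

This paper has given a finite sample theory for the MCMC-based Wald test when the null hypothesis removes the latent component. In the models considered, priors that are unimodal about the null make the statistic uniformly tight, even when they are improper. The worst-case null tail has exponent exactly $3/2$.

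Three matters remain open. We have not determined the power of the logarithm, or the best universal threshold at conventional levels. In addition, the exact theory needs a null law that is known apart from linear regression coefficients. Other identified nuisance parameters are covered only in the limit.

## 7 Appendix

### 7.1 Verification of Assumption 3

We use two published results, both valid for $q<s<1$ and positive $f$.

- Borell (1982): for a Gaussian vector and the kernel $\mathbf y^*=r\mathbf y+\sqrt{1-r^2}\,\mathbf e$, $r\ge 0$, one has $\|Kf\|_q\ge\|f\|_s$ if $r^2\le(1-s)/(1-q)$.
- Mossel, Oleszkiewicz and Sen (2013, Corollary 1.11): on a product of finite probability spaces, for the kernel that resamples each coordinate independently with probability $1-\rho$, the same inequality holds if $\rho\le(1-s)/(1-q)$.

The first result covers (a), with $r=\rho$, and (b), with $r=\sqrt\rho$.

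For (c), approximate $f$ in $L^1$ by its conditional expectations $f_j$ on products of finite partitions. Then $K_\rho f_j\to K_\rho f$ in $L^1$. All these functions take values in one compact subset of $(0,\infty)$, so the second result passes to the limit.

For (d), write $\mathbf y$ under $P_0$ as the superposition of $N$ independent processes of intensity $\mu_0/N$. Resample each with probability $1-\rho$, and call the new superposition $\mathbf y_N^*$. The inequality for product spaces, followed by Jensen's inequality for $x\mapsto x^q$, gives $\|E[f(\mathbf y_N^*)\mid\mathbf y]\|_q\ge\|f\|_s$.

Given that $k$ pieces are retained, $(\mathbf y,\mathbf y_N^*)$ has the law in (d) with $k/N$ in place of $\rho$. That law is continuous in $\rho$ in total variation, because $\mu_0$ is finite. Since $k/N\to\rho$ in probability, $E[f(\mathbf y_N^*)\mid\mathbf y]\to K_\rho f$ in $L^1$, and the inequality follows. ∎

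### 7.2 Proof of Theorem 3.1

The proof applies a deterministic matrix inequality to the exchangeable pair $(\mathbf y,\mathbf y^*)$, in the spirit of Stein (1986). We include a weight that will be needed for Theorem 3.2. Write $\langle A,M\rangle=\operatorname{tr}(AM)$, and $\|\cdot\|_F$ for the Frobenius norm.

Every positive definite matrix of order $p+1$ can be written uniquely as
$$
M=S\begin{pmatrix}1&m'\\ m&V+mm'\end{pmatrix},\qquad S>0,\quad V\succ0 . \tag{2}
$$
Put $W=m'V^{-1}m$. Fix $s\in[0,1)$ and $\nu>0$, and let
$$
B=\frac{2p+3}{4(1-s)},\qquad r=\sqrt{\nu+W},\qquad z=V^{-1/2}m,\qquad u=z/r .
$$
Note that $|u|<1$. Let $w$ be a positive $C^1$ function on $(0,\infty)$ with
$$
0\le xw'(x)/w(x)\le s. \tag{3}
$$
With $\tilde\theta=(1,\theta')'$ and $x=V^{-1/2}(\theta-m)$, define the symmetric matrix $A(M)$ by
$$
\tilde\theta'A(M)\tilde\theta=\frac{w(S)}{S}\Big\{B+\tfrac12(|x|^2-p)-u'x\Big\},\qquad\theta\in\mathbb R^p .
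$$
The expression in braces is at least $\frac34+\frac12|x|^2-|x|>0$, so $A(M)\succeq0$. If $M^*$ has components $(S^*,m^*,V^*)$ in (2) and $d=m^*-m$, then
$$
\langle A(M),M^*\rangle=w(S)\frac{S^*}{S}\Big\{B+\tfrac12\big[\operatorname{tr}(V^{-1}V^*)+d'V^{-1}d-p\big]-\frac{m'V^{-1}d}{r}\Big\}. \tag{4}
$$
In particular, $\langle A(M),M\rangle=Bw(S)$.

**Lemma 7.1.** *For all positive definite $M$ and $M^*$,*
$$
\langle A(M),M^*\rangle+\langle A(M^*),M\rangle\ge Bw(S)+Bw(S^*).
$$

*Proof.* Let $H=M^*-M$, $M_t=M+tH$ and $\omega(t)=\langle A(M_t),H\rangle$ for $0\le t\le1$. The claim is that $\omega(1)\le\omega(0)$, so it suffices to prove $\dot\omega\le0$. Dots denote derivatives in $t$, and all quantities below belong to $M_t$. Put
$$
a=\dot S/S,\qquad b=V^{-1/2}\dot m,\qquad R=V^{-1/2}\dot VV^{-1/2}.
$$
Differentiating (4) in its second argument gives
$$
\omega=w(S)\big\{Ba+\tfrac12\operatorname{tr}R-u'b\big\}.
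$$
Since $S$, $Sm$ and $S(V+mm')$ are affine in $t$,
$$
\dot a=-a^2,\qquad\ddot m=-2a\dot m,\qquad\ddot V=-2a\dot V-2\dot m\dot m' .
$$
Using $\operatorname{tr}R=\operatorname{tr}(V^{-1}\dot V)$ and $z'b=m'V^{-1}\dot m$, we obtain
$$
\begin{aligned}
\tfrac{d}{dt}\operatorname{tr}R&=-2a\operatorname{tr}R-2|b|^2-\|R\|_F^2,\\
\tfrac{d}{dt}(z'b)&=|b|^2-z'Rb-2a\,z'b,\\
\dot W&=2z'b-z'Rz .
\end{aligned}
$$
Set $v=b-\frac12(u'b)u$. The last two identities give
$$
\tfrac{d}{dt}(u'b)=\frac{|b|^2-(u'b)^2}{r}-u'Rv-2a\,u'b\ \ge\ -u'Rv-2a\,u'b .
$$
Let $\sigma=Sw'(S)/w(S)\in[0,s]$ and $\lambda=1-\sigma/2$. Then
$$
\frac{\dot\omega}{w(S)}\le-(1-\sigma)Ba^2-\lambda a\operatorname{tr}R-|b|^2-\tfrac12\|R\|_F^2+u'Rv+2\lambda a\,u'b .
$$
Substitute $\tilde R=R+\lambda aI_p$ and $u'v=(1-|u|^2/2)u'b$. The right side becomes
$$
-\Big[(1-\sigma)B-\frac{p\lambda^2}{2}\Big]a^2-|b|^2+\Big[u'\tilde Rv-\tfrac12\|\tilde R\|_F^2\Big]+\lambda\Big(1+\frac{|u|^2}{2}\Big)a\,u'b .
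$$
The first bracket is at least $3/4$, and the last term is at most $\frac32|a||b|$.

For the second bracket, split $b=b_\parallel+b_\perp$ along $u$ and its orthogonal complement. Since $\tilde R$ is symmetric, the bracket is at most
$$
\tfrac12\big\|\tfrac12(uv'+vu')\big\|_F^2=\tfrac14\Big\{|u|^2|b_\perp|^2+2|u|^2\big(1-\tfrac12|u|^2\big)^2|b_\parallel|^2\Big\}\le\tfrac14|b|^2 .
$$
Here we used $2x(1-x/2)^2\le16/27$ on $[0,1]$. Altogether,
$$
\dot\omega/w(S)\le-\tfrac34(|a|-|b|)^2\le0.\qquad∎
$$

Now define
$$
M(\mathbf y)=\int\tilde\theta\tilde\theta'L_{\theta,\gamma}(\mathbf y)\,d\Pi .
$$
By Assumption 2(iii), this matrix is almost surely finite and positive definite. Its components in (2) are the integrated likelihood ratio $S$, the posterior mean $m=\bar\theta$ and the posterior covariance $V$.

**Lemma 7.2.** *Under Assumptions 1 and 2, for $0\le s<1$,*
$$
E_0\big[S^s\sqrt W\big]\le\frac{C_0}{1-s}E_0S^s .
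$$

*Proof.* For bounded $f$, reversibility and Assumption 1 give
$$
E_0[fK_\rho L_{\theta,\gamma}]=E_0[L_{\theta,\gamma}K_\rho f]=E_0[fL_{\rho\theta,\gamma}].
$$
Hence $K_\rho L_{\theta,\gamma}=L_{\rho\theta,\gamma}$ almost surely. Assumption 2(ii) gives, for $g\ge0$,
$$
\int g(\rho\theta,\gamma)\,d\Pi\le\rho^{-\kappa}\int g\,d\Pi . \tag{5}
$$
To secure integrability, introduce
$$
M_j(\mathbf y)=\int_{|\theta|\le j}\tilde\theta\tilde\theta'L_{\theta,\gamma}(\mathbf y)\,d\Pi+j^{-1}I_{p+1},
$$
with associated $S_j$ and $W_j$. Then $M_j\to M$ almost surely, and $E_0S_j<\infty$ by Assumption 2(i). For any matrix of the form (2),
$$
D:=\min\{e'Me:\ e\in\mathbb R^{p+1},\ e_1=1\}=\frac{S}{1+W}. \tag{6}
$$
For $M_j$ this minimum is at least $1/j$. Thus $W_j\le jS_j$, and $W_j$ is integrable.

Let $\Lambda=\operatorname{diag}(1,\rho^{-1}I_p)$. For a vector $e$, apply (5) to
$$
g(\theta,\gamma)=1\{|\theta|\le j\}\,(e'\Lambda\tilde\theta)^2L_{\theta,\gamma}(\mathbf y).
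$$
We have $g(\rho\theta,\gamma)\ge1\{|\theta|\le j\}(e'\tilde\theta)^2L_{\rho\theta,\gamma}(\mathbf y)$, and also $I_{p+1}\preceq\rho^{-\kappa}\Lambda^2$. Tonelli's theorem gives the first of the following almost sure inequalities. The same argument without truncation gives the second:
$$
K_\rho M_j\preceq\rho^{-\kappa}\Lambda M_j\Lambda,\qquad K_\rho M\preceq\rho^{-\kappa}\Lambda M\Lambda . \tag{7}
$$

Take $w(x)=\{x/(1+\delta x)\}^s$ with $\delta>0$. This function is bounded and satisfies (3). Apply Lemma 7.1 to $M_j(\mathbf y)$ and $M_j(\mathbf y^*)$. The two terms on the left are nonnegative and, by exchangeability, have equal expectations.

Write $\rho^{-1}=1+\varepsilon$. The map $M\mapsto\Lambda M\Lambda$ sends $(S,m,V)$ to $(S,(1+\varepsilon)m,(1+\varepsilon)^2V)$. Using $A(M_j)\succeq0$, (7) and (4), we get
$$
\begin{aligned}
B\,E_0w(S_j)&\le E_0\langle A(M_j),K_\rho M_j\rangle\\
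&\le(1+\varepsilon)^\kappa E_0\Big[w(S_j)\Big\{B+p\varepsilon+\frac{(p+W_j)\varepsilon^2}{2}-\frac{\varepsilon W_j}{\sqrt{\nu+W_j}}\Big\}\Big].
\end{aligned}
$$
All the expectations are finite, and the first and last expressions agree at $\varepsilon=0$. The derivative of the last expression at zero is therefore nonnegative, that is,
$$
E_0\Big[w(S_j)\frac{W_j}{\sqrt{\nu+W_j}}\Big]\le(\kappa B+p)\,E_0w(S_j).
$$
Let $j\to\infty$, using Fatou's lemma on the left and bounded convergence on the right. Then let $\nu\downarrow0$ and $\delta\downarrow0$, using monotone convergence. The lemma follows because $\kappa B+p\le C_0/(1-s)$. ∎

Theorem 3.1 is the case $s=0$. ∎

### 7.3 Proof of Theorem 3.2

By (6), $1+W=S/D$. We first show that both $S$ and $D$ stay near their geometric means.

The upper left entry of (7) gives $K_\rho S\le\rho^{-\kappa}S$. For every $e$ with $e_1=1$, (7) also gives $K_\rho D\le\rho^{-\kappa}(\Lambda e)'M(\Lambda e)$. Since $\Lambda$ maps $\{e_1=1\}$ onto itself, it follows that $K_\rho D\le\rho^{-\kappa}D$.

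Let $F$ be $S$ or $D$. By Jensen's inequality, $f=\min(F+\delta,k)$ also satisfies $K_\rho f\le\rho^{-\kappa}f$. Apply Assumption 3 to $f$, and let $k\uparrow\infty$ and then $\delta\downarrow0$. This gives
$$
\|F\|_s\le\Big(\frac{1-q}{1-s}\Big)^\kappa\|F\|_q,\qquad q<0<s<1. \tag{8}
$$
As $0<F<\infty$ almost surely, the left side is positive and the right side is finite. Hence $E_0F^r<\infty$ for all real $r<1$, and by continuity (8) also holds for $q=0$ or $s=0$.

Multiplying the prior by a constant does not change $W$, so we may assume $\|D\|_0=1$. Theorem 3.1 then gives
$$
\|S\|_0=\|1+W\|_0\le\|1+W\|_{1/2}\le(1+C_0)^2 .
$$
For $1\le c\le e$, the asserted bound exceeds one. Suppose that $\ell=\log c>1$, and put
$$
s=1-1/\ell,\qquad d=e^{-3/2}(1+\ell)^{-\kappa}.
$$
By (8), $\|D\|_{-\ell}\ge(1+\ell)^{-\kappa}$ and $\|S\|_s\le\ell^\kappa(1+C_0)^2$. Markov's inequality gives
$$
P_0(D<d)\le d^{\ell}E_0D^{-\ell}\le c^{-3/2}.
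$$
On $\{W>c,\ D\ge d\}$ we have $S>cd$. By Lemma 7.2 and the identity $c^s=c/e$,
$$
\begin{aligned}
P_0(W>c,\ D\ge d)&\le\frac{E_0[S^s\sqrt W]}{(cd)^s\sqrt c}
\le\frac{eC_0\ell}{c^{3/2}}\Big(\frac{\ell^\kappa(1+C_0)^2}{d}\Big)^s\\
&\le e^{5/2}C_0(1+C_0)^2(1+\ell)^{2\kappa+1}c^{-3/2}.
\end{aligned}
$$
Adding the two bounds and using $e^{5/2}<13$ proves the theorem. ∎

### 7.4 Proof of Theorem 3.3

Let $h$ be large, and set
$$
k=e^{h^2/6},\qquad\tau=\sqrt{k/h},\qquad\eta=\frac{h^2}{e^{\tau^2}-1},\qquad a=\sqrt{\eta/n}.
$$
In this proof $\Pi=N(0,\tau^2)$, $\phi$ is the standard normal density, and $C$ and $C_1$ denote absolute constants.

*Step 1: the limit as $n\to\infty$ with $h$ fixed.* Gaussian limits of this type are standard for sparse mixtures (Ingster and Suslina, 2003). Integrating out the $\gamma_i$ gives the likelihood ratio
$$
Z_n(\theta)=\prod_{i=1}^n\{1+aX_i(\theta)\},\qquad X_i(\theta)=e^{\theta y_i-\theta^2/2}-1 .
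$$
Under $P_0$, the $X_i$ are independent, identically distributed and centered, with $E_0X_i(\theta_1)X_i(\theta_2)=e^{\theta_1\theta_2}-1$. For fixed $\theta$, we have $\max_i|aX_i|\to0$ and $\sum_ia^2X_i^2\to\eta(e^{\theta^2}-1)$ in probability. By the central limit theorem, the finite-dimensional distributions of $Z_n$ converge to those of
$$
Z(\theta)=\exp\{G(\theta)-\tfrac12\operatorname{Var}G(\theta)\},
$$
where $G$ is the smooth centered Gaussian process with covariance $\eta(e^{\theta_1\theta_2}-1)$.

Furthermore, uniformly on compact sets,
$$
E_0Z_n(\theta_1)Z_n(\theta_2)=\{1+\eta(e^{\theta_1\theta_2}-1)/n\}^n\to EZ(\theta_1)Z(\theta_2).
$$
Thus Riemann sums approximate integrals of $\theta^jZ_n(\theta)$ over compact intervals in $L^1$, uniformly in large $n$. The tails of the integrals are uniformly small because $E_0Z_n=EZ=1$. Hence the integrals $\int\theta^jZ_n\,d\Pi$, $j=0,1,2$, converge jointly in distribution.

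Let $W_\infty$ be the statistic of the posterior proportional to $Z\,d\Pi$. Then $\liminf_nP_0(W>c)\ge P(W_\infty>c)$, and it suffices to bound the latter probability.

*Step 2: conditioning.* Put $\xi=G(\tau)/h\sim N(0,1)$, and write $G(\theta)=\mu(\theta)\xi+\tilde G(\theta)$. Here $\tilde G$ is a centered Gaussian process independent of $\xi$, and
$$
\mu(\theta)=h\,\frac{e^{\theta\tau}-1}{e^{\tau^2}-1}.
$$
Consequently,
$$
E[Z(\theta)\mid\xi]=e^{\mu\xi-\mu^2/2}=e^{\xi^2/2}e^{-(\mu-\xi)^2/2}.
$$
From now on, we condition on a value $\xi\in[h,h+1/h]$. This range has probability at least $1/(Chk^3)$, and on it $e^{\xi^2/2}\ge k^3$.

*Step 3: an upper bound for $Q=\int(\theta/\tau-1)^2Z\,d\Pi$.* Let $t=\tau(\theta-\tau)$. Since $\mu/h-e^t=(e^t-1)/(e^{\tau^2}-1)$, we have $\mu\le he^t$ for $t\le0$ and $\mu\ge he^t$ for $t\ge0$.

If $|t|>h$, then either $\mu\le he^{-h}$ or $\mu\ge2\xi$. In both cases $E[Z\mid\xi]\le e$. This region contributes at most $2e$ to $E[Q\mid\xi]$.

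For all $t$, we have $|\mu-h|\ge\frac h2\min(|t|,1)$ and $(\mu-\xi)^2\ge\frac12(\mu-h)^2-1$. Also $\theta/\tau-1=t/\tau^2$ and $d\Pi\le dt/\tau^2$. Therefore
$$
E[Q\mid\xi]\le2e+\frac{e^{(\xi^2+1)/2}}{\tau^6}\int_{-h}^ht^2e^{-h^2\min(t^2,1)/16}\,dt\le\frac{Ce^{\xi^2/2}}{k^3},
$$
because the integral is $O(h^{-3})$ and $h\tau^2=k$. With conditional probability at least $3/4$, $Q$ is at most four times this bound.

*Step 4: a lower bound for $S=\int Z\,d\Pi$.* Let $J=[\tau-1/(h\tau),\tau]$, so that $\Pi(J)\ge\phi(1)/k$. On $J$, the derivative of $G$ has variance $\eta(1+\theta^2)e^{\theta^2}\le4h^2\tau^2$. Hence
$$
(\mu-h)^2+\operatorname{Var}\tilde G(\theta)=\operatorname{Var}\{G(\theta)-G(\tau)\}\le4 .
$$
It follows that $(\mu-\xi)^2+\operatorname{Var}\tilde G(\theta)\le9$, and so
$$
\log Z(\theta)\ge\xi^2/2-9/2+\tilde G(\theta),\qquad\theta\in J .
$$
The $\Pi$-average of $\tilde G$ over $J$ is nonnegative with conditional probability at least $1/2$. On that event, Jensen's inequality gives $S\ge\phi(1)e^{-9/2}e^{\xi^2/2}/k$.

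*Step 5: conclusion.* With conditional probability at least $1/4$, both bounds hold, and then $Q/S\le C_1/k^2$. The ratio $Q/S$ is the posterior expectation of $(\theta/\tau-1)^2$. For large $k$, we thus have $\bar\theta\ge\tau/2$ and $V\le C_1\tau^2/k^2$, so that $W_\infty\ge k^2/(4C_1)$.

Given a large $c$, choose $h$ so that $k^2=8C_1c$. Then $h^2=3\log(8C_1c)$ and $P(W_\infty>c)\ge1/(4Chk^3)$, which is of the stated order. ∎

### 7.5 Proof of Corollary 3.4

For $p>1$, add to (1) another $p-1$ independent normal means with independent standard normal priors. The enlarged model is of type (a), and its prior satisfies Assumption 2 for every $\kappa\ge p$. The posterior factorizes, so $W$ can only increase.

Theorems 3.2 and 3.3 therefore give the stated order of the worst-case size. Inverting this order gives the claim about thresholds. Integrating the upper bound gives the claim for $r<3/2$. For $r>3/2$, use $E_0W^r\ge c^rP_0(W>c)$ and let $c\to\infty$. ∎

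### 7.6 Proof of Theorem 4.1

Let $b=\sqrt n\,\theta$ and $\tilde b=(1,b')'$. The statistic is unchanged when it is computed from the posterior of $b$. Let $M_{n,r}$ be the integral, over $\{|h|\le r\}\times\Gamma$ and against $dh\,\pi(d\gamma)$, of $\tilde b\tilde b'$ times the likelihood ratio times $f$. By parts (i)–(iii) of Assumption 4 and the continuous mapping theorem,
$$
M_{n,r}\overset d\to M_{\infty,r}=\int_\Gamma\int_{|h|\le r}\tilde b\tilde b'\,e^{h'\Delta(\gamma)-h'\mathcal I(\gamma)h/2}f(0,\psi_0,\gamma)\,dh\,\pi(d\gamma).
$$
As $r\to\infty$, $M_{\infty,r}$ tends almost surely to a finite positive definite matrix $M_\infty$. Hence $M_{n,r_n}\overset d\to M_\infty$ for some $r_n\to\infty$. By part (iv), this truncation changes the posterior mean and covariance of $b$ by $o_p(1)$. Thus $W\overset d\to W_\infty$, where $W_\infty$ is computed from $M_\infty$ through (2).

Define
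$$
Y(\gamma)=\Delta_\theta(\gamma)-\mathcal I_{\theta\psi}(\gamma)\mathcal I_{\psi\psi}^{-1}\Delta_\psi,\qquad\mathcal J(\gamma)=\operatorname{Var}Y(\gamma).
$$
Neither $\Delta_\psi$ nor $\mathcal I_{\psi\psi}$ depends on $\gamma$. Integrating out the $\psi$-block of $h$ therefore shows that $M_\infty$ is a positive scalar multiple of
$$
\int\tilde b\tilde b'L_{b,\gamma}(Y)\,f(0,\psi_0,\gamma)\,db\,\pi(d\gamma),\qquad L_{b,\gamma}(Y)=e^{b'Y(\gamma)-b'\mathcal J(\gamma)b/2}.
$$
This is the matrix $M$ of a model with data $Y$, under a prior that satisfies Assumption 2 with $\kappa=p$.

Let $Y^*=\rho Y+\sqrt{1-\rho^2}\,\tilde Y$, where $\tilde Y$ is an independent copy of $Y$. This kernel is reversible, and the Gaussian moment generating function gives $K_\rho L_{b,\gamma}=L_{\rho b,\gamma}$. Hence Assumption 1 holds. Borell's inequality applies to functions of finitely many values of $Y$, and it extends by martingale convergence as in Appendix 7.1. So Assumption 3 holds, and Theorems 3.1 and 3.2 apply. ∎

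### 7.7 Proof of Theorem 5.1

By symmetry, take $\theta_1>0$. Let $\lambda=\sqrt{2\log(2N/\beta)}$, $\xi_j=g_j'\mathbf y$ and $\xi_*=\max_j\xi_j$. With probability at least $1-\beta$, we have $\max_j|g_j'\epsilon|\le\lambda$. On this event, $\xi_*\ge\theta_1-\lambda\ge2\lambda$ and $\xi_j\ge-\lambda\ge-\xi_*/2$. Consequently,
$$
(\xi_*-\xi_j)^2\le3(\xi_*^2-\xi_j^2)\qquad\text{for all }j .
$$
The posterior of $\theta$ is $\sum_jw_jN(\xi_j,1)$, with $w_j\propto e^{\xi_j^2/2}$. Since $w_j\le e^{(\xi_j^2-\xi_*^2)/2}$,
$$
\sum_jw_j(\xi_*^2-\xi_j^2)\le2\sum_jw_j\log(1/w_j)\le2\log N .
$$
Thus $E[(\theta-\xi_*)^2\mid\mathbf y]\le1+6\log N<4\lambda^2$. It follows that $V<4\lambda^2$ and $\bar\theta>\theta_1-3\lambda\ge2\sqrt c\,\lambda$, so $W>c$. ∎
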